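# Asymptotic normality at most curves of a kernel conditional quantile with functional regressors and an arbitrary data-driven bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laksaci, Lemdani and Ould-Saïd (2009) proved that the $L^1$ kernel estimator of a conditional quantile with a functional regressor is asymptotically normal when the bandwidth is deterministic. We allow the bandwidth, or the number of neighbours, to be any function of the sample, responses included, that is common to all the curves at which the quantile is estimated. We assume a local Hölder condition, a positive conditional density and undersmoothing. Let $Q$ be a law under which two independent curves lie within distance $h$ with probability $o(1/\log\log(1/h))$. Then the standardized error is asymptotically $\mathcal N(0,1)$ outside a set of curves of vanishing $Q$-measure, and also conditionally on the sample at a curve drawn from $Q$. An exceptional set is unavoidable, and the bound $o(1/\log\log(1/h))$ cannot be weakened in any infinite-dimensional separable Banach space. Extensions cover a semi-metric selected from a family of controlled size and, with a continuous density and centring at the smoothed quantile, bandwidths that do not undersmooth.

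**Keywords:** Asymptotic distribution · bandwidth selection · conditional quantile · functional data · nearest neighbours.

**AMS Subject classification:** Primary 62G20; secondary 62G08 · 62R10 · 60F05.

## 1 Introduction

Consider a real response $Y$ and a regressor $X$ with values in a space $\mathcal F$ carrying a semi-metric $d$. Write $F^z$ for the distribution function of $Y$ given $X=z$, and put $\phi_x(h)=\mathbb P(d(x,X)\le h)$. For a fixed $p\in(0,1)$, we wish to estimate
$$t_p(x)=\inf\{t: F^x(t)\ge p\}.$$

Laksaci, Lemdani and Ould-Saïd (2009), henceforth LLO, do so by minimizing a kernel-weighted check loss. Their main result (Theorem 3.2) gives a normal limit at the rate $(n\phi_x(h))^{1/2}$. It assumes independent observations, a positive conditional density, a Hölder condition of order $b$, and convergence of $\phi_x(sh)/\phi_x(h)$. The bandwidth is deterministic and satisfies
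$$n\phi_x(h)/\log n\to\infty,\qquad nh^{2b}\phi_x(h)\to0. \tag{1}$$
Later work treats extreme levels (Gardes and Girard, 2012) and Hilbert-valued responses (Chowdhury and Chaudhuri, 2019). For the regression mean, Schafgans and Zinde-Walsh (2026) relax the conditions on small ball probabilities. These limit theorems also concern tuning parameters fixed in advance.

In practice the bandwidth, and often the semi-metric, is chosen after looking at the responses. For functional data, the available theory gives the asymptotic optimality of cross-validation (Rachdi and Vieu, 2007) and consistency uniformly in the bandwidth (Kara-Zaitri et al., 2017). For Euclidean regressors there are two routes to inference.

The first requires the selected bandwidth to be asymptotically equivalent to a deterministic one, in the spirit of Anscombe (1952); see Bhattacharya and Gangopadhyay (1990) and Li and Li (2010). For Brownian regressors such an equivalence is not enough (Remark 3.1). The second allows any bandwidth but enlarges the critical value (Armstrong and Kolesár, 2018).

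We show that, at most curves, neither device is needed. Let $Q$ be the law of the curves at which the quantile is wanted, and put
$$\eta(h)=\eta_Q(h)=(Q\otimes Q)\{(x,x'):d(x,x')\le h\}.$$
Suppose that $\eta(h)\log\log(1/h)\to0$, that local regularity holds $Q$-almost everywhere, and that the selected bandwidth or number of neighbours is common to all $x$ and undersmooths. Then the normal limit holds outside a set of vanishing $Q$-measure, whatever the selection rule. It also holds for a single sample, as $x$ varies according to $Q$ (Theorem 3.2). The law of the design is unrestricted.

Theorem 3.4 shows that no weaker bound on $\eta$ suffices in an infinite-dimensional separable Banach space. Theorem 3.3 allows a choice among a controlled number of semi-metrics and local rules. Under a summability condition it gives the normal limit at almost every $x$, along sample sizes of density one. We do not obtain the limit at every $x$ for every selector, because that statement is false. At a prescribed $x$, Theorem 3.1 recovers the result of LLO and extends it to stable selectors. To our knowledge, Theorems 3.2–3.4 have no counterpart in the literature.

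Several ideas are borrowed. Measuring coverage across $x$ goes back to Wahba (1983) and Nychka (1988); Hall and Horowitz (2013) and Cai et al. (2014) use it for particular procedures with Euclidean covariates. Our concentration bound is Finner's (1992) inequality, used as in Gavinsky et al. (2015). A union bound over the possible outcomes of a selection is standard in adaptive data analysis (Dwork et al., 2015). Our counterexample makes a few points the nearest neighbours of many others, as do the examples of Preiss discussed by Cérou and Guyader (2006).

Section 2 defines the estimator. The hypotheses and theorems are in Section 3, and Section 4 proves the lemmas.

## 2 The estimator and its data-driven versions

The semi-metric $d$ is symmetric and separable and satisfies the triangle inequality. Balls $B(x,r)$ are closed, and all maps are assumed jointly measurable. We call $(X_1,\dots,X_n)$ the *design*. Given the design, $Y_1,\dots,Y_n$ are independent with distribution functions $F^{X_i}$. This includes iid pairs.

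Fix $\kappa\in(0,1]$. A *path* assigns to each $x$ an ordering of the sample and weights
$$a_i(x,\theta)\in\{0\}\cup[\kappa,1],\qquad \theta\in\Theta\subset\mathbb R,$$
which are nonincreasing along the ordering and nondecreasing in $\theta$. A path may depend on the design, but not on the responses.

For the two main examples, let $K$ be nonincreasing on $[0,1]$, with values in $[\kappa,1]$ there and zero beyond. Order the sample by distance to $x$, breaking ties by index.

- The *bandwidth path* has $\theta=h$ and $a_i=K(d(x,X_i)/h)$.
- The *nearest neighbour path* has $\theta=k$. The first $k$ points receive $a_i=K(d(x,X_i)/H_k(x))$ and the others receive $0$. Here $H_k(x)$ is the $k$th distance, and $0/0=0$.

Another semi-metric may replace $d$ in either example.

Omitting the arguments $(x,\theta)$, put $S=\sum_i a_i$ and
$$\hat F(t)=\frac1S\sum_i a_i\mathbb 1_{\{Y_i\le t\}},\qquad \bar F(t)=\frac1S\sum_i a_iF^{X_i}(t).$$
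Let $\hat t$ and $\bar t$ be the $p$-quantiles of $\hat F$ and $\bar F$. On the bandwidth path, $\hat t$ is the estimator of LLO, by their identity (4). We also need
$$N=\#\{i:a_i>0\},\qquad \rho=\max\{d(x,X_i):a_i>0\},\qquad v=\frac1S\Big(\sum_i a_i^2\Big)^{1/2}.$$
Note that $N^{-1/2}\le v\le(\kappa N)^{-1/2}$. With $\sigma=\sqrt{p(1-p)}$ and $f(x)$ the derivative of $F^x$ at $t_p(x)$, define
$$T=\frac{f(x)(\hat t-t_p(x))}{\sigma v},\qquad T^*=\frac{f(x)(\hat t-\bar t)}{\sigma v},\qquad U(t)=\frac{\bar F(t)-\hat F(t)}{\sigma v}.$$

For $u\in\mathbb R$, let
$$\tau=t_p(x)+\frac{u\sigma v}{f(x)},\qquad w=\frac{\bar F(\tau)-p}{\sigma v}.$$
Since $\hat t\le\tau$ is equivalent to $\hat F(\tau)\ge p$,
$$T\le u\iff U(\tau)\le w. \tag{2}$$
The same holds for $T^*$ when $\bar t$ replaces $t_p(x)$ in $\tau$. If $N=0$, we set $T=T^*=U=\rho=0$, $\tau=t_p(x)$ and $w=u$.

A *selector* is any random variable $\hat\theta$ with values in $\Theta$. If there are $M_n$ paths, it also picks one of them. It may use all the responses and external randomness, but it does not depend on $x$. A subscript $n$, as in $T_n(x)$, $N_n(x)$ and $\rho_n(x)$, denotes evaluation at the selected value.

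## 3 Main results

Throughout, $\Phi$ is the standard normal distribution function. For $\gamma,\delta>0$, let $G(\gamma,\delta)$ be the set of $x$ such that
$$|F^z(t)-p|\le\gamma\quad\text{whenever } d(x,z)<2\delta \text{ and } |t-t_p(x)|<2\delta .$$
This set is measurable, since its complement is the preimage of an open set under $x\mapsto(x,t_p(x))$.

### 3.1 Asymptotic normality at a given curve

The hypotheses at a point $x$ are the following, where $b>0$ is fixed.

**(H1)** $F^x$ has a derivative $f(x)>0$ at $t_p(x)$, and $|F^z(t)-F^x(t)|\le C_x\,d(x,z)^b$ for $(z,t)$ near $(x,t_p(x))$.

**(H2)** $N_n(x)\to\infty$ and $N_n(x)\rho_n(x)^{2b}\to0$.

For $T^*$ we use instead:

**(H1′)** For $(z,t)$ near $(x,t_p(x))$, $F^z$ is differentiable at $t$. As $(z,t)\to(x,t_p(x))$, we have $F^z(t)\to p$ and $(F^z)'(t)\to f(x)>0$.

**(H2′)** $N_n(x)\to\infty$ and $\rho_n(x)\to0$.

**Comments on the hypotheses.** (H1) follows from the regularity assumptions of LLO. (H2) is the empirical form of (1), without the logarithm. Under (H1) or (H1′), for every $\gamma>0$ we have $x\in G(\gamma,\delta)$ for all small $\delta$.

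**Theorem 3.1.** *Fix $x$ and one path. Assume (H1), and (H2) in probability. Suppose that $S(x,\hat\theta)/S(x,\theta_n)\to1$ in probability for some $\theta_n$ depending only on the design. Then $T_n(x)\to\mathcal N(0,1)$ in distribution.*

**Proof of Theorem 3.1.** We use two lemmas.

**Lemma 3.1.** *Under (H1) and (H2), $\tau_n(x)\to t_p(x)$ and $w_n(x)\to u$. The same holds for the quantities attached to $T^*$ under (H1′) and (H2′). Convergence may be understood in probability at a given $x$, or in $\mathbb P\otimes Q$-measure when the regularity hypothesis holds $Q$-almost everywhere.*

**Lemma 3.2.** *For each $\epsilon\in(0,1)$ there is $\gamma=\gamma(\epsilon,p,\kappa)\in(0,1/2]$ with the following property. Fix the design and an ordered set of indices. Let $\mathcal K$ be the set of nonincreasing vectors on it with entries in $\{0\}\cup[\kappa,1]$. Let $a^-\le a^+$ belong to $\mathcal K$, with sums satisfying*
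$$S^-\ge1/\gamma,\qquad S^+\le(1+\gamma)S^-. \tag{3}$$
*Suppose that $|F^{X_i}(t)-p|\le\gamma$ for $t\in[t_0,t_1]$ whenever $a_i^+>0$. Write $U_a$ for $U$ computed with weights $a$, and put $Z=U_{a^-}(t_0)$. Then $\sup_u|\mathbb P(Z\le u)-\Phi(u)|\le\epsilon$, and*
$$\mathbb P\Big(\sup_{a\in\mathcal K,\ a^-\le a\le a^+}\ \sup_{t_0\le t\le t_1}|U_a(t)-Z|>\epsilon\Big)\le\epsilon. \tag{4}$$

Given $\epsilon$, take this $\gamma$, and take $\delta$ with $x\in G(\gamma,\delta)$. The set of $\theta$ such that $\rho(x,\theta)\le\delta$ and $|S(x,\theta)/S(x,\theta_n)-1|\le\gamma/3$ depends only on the design. Let $a^-$ and $a^+$ be the infimum and supremum of the weights over it. With probability tending to one, this set contains $\hat\theta$ and (3) holds. Apply Lemma 3.2 on $[t_p(x)-\delta,t_p(x)+\delta]$. By (2) and Lemma 3.1, $\limsup_n|\mathbb P(T_n(x)\le u)-\Phi(u)|\le3\epsilon$. ∎

In the setting of LLO, with $K$ nonincreasing on $[0,1]$, Chebyshev's inequality gives $N_n/(n\phi_x(h))\to1$ in probability. Together with their (24), it also identifies the limit of $n\phi_x(h)v_n^2$ as their variance constant. Theorem 3.1 therefore contains their Theorem 3.2. This part is an Anscombe-type argument, and Lemma 3.2 is what the sequel needs from it.

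**Remark 3.1.** At a prescribed point the selector must be restricted. Let the $X_i$ be iid with $x$ in their support, and let the $Y_i$ be iid normal and independent of the design. Use nearest neighbours with the uniform kernel, and let $\hat k$ maximize $T(x,k)$ over $k\le\bar k_n$, where $\bar k_n\to\infty$ slowly. Then (H1) and (H2) hold, but $T_n(x)\to+\infty$ in probability, by the law of the iterated logarithm for sample quantiles.

For Wiener measure on $L^2[0,1]$ and $x=0$, we have $-\log\phi_0(h)\sim1/(8h^2)$. All the $H_k(0)$ with $k\le\log n$ are then equivalent in probability to $(8\log n)^{-1/2}$. So normality can fail even when the selected bandwidth is equivalent to a deterministic one.

### 3.2 Asymptotic normality for an arbitrary selector

Let $Q$ be a probability measure on $\mathcal F$, not necessarily related to the design. We add two hypotheses.

**(H3)** $\eta(h)\log\log(1/h)\to0$ as $h\to0$.

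**(H4)** There is a random variable $\hat R$, not depending on $x$, such that $(\mathbb P\otimes Q)\big(N_n\le\hat R\le\rho_n^{-2b}\big)\to1$.

**Comments on the hypotheses.** In a normed space, $\eta(h)=O(h)$ as soon as one continuous linear functional has a bounded density under $Q$. Hence (H3) holds for every Gaussian law that is not a point mass.

(H4) is automatic in the two main examples. For nearest neighbours it follows from (H2), with $\hat R=\hat k$. On the bandwidth path, if $N_n\to\infty$ and $N_n\hat h^{2b}\to0$ in measure, then (H2) and (H4) both hold, with $\hat R=\hat h^{-2b}$.

The main step is a finite-sample bound that is simultaneous along the path.

**Proposition 3.1.** *Let $\epsilon\in(0,1)$, and let $\gamma$ be given by Lemma 3.2. There is $C=C(\epsilon,p,\kappa)$ such that the following holds for every design, path and probability measure $Q$, and for all $u\in\mathbb R$, $0<r\le\delta$ and $R\ge2$. Outside an event of conditional probability at most*
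$$C\log R\,\exp\{-2\epsilon^3/\eta_Q(2r)\},$$
*we have, for all $\theta$ and all measurable functions $\tau$ and $w$ of $x$,*
$$\big|Q\{x:U(x,\theta,\tau(x))\le w(x)\}-\Phi(u)\big|\le6\epsilon+2Q(E^c). \tag{5}$$
*Here $E$ is the set of $x$ at which $N\le R$, $\rho\le r$ and*
$$x\in G(\gamma,\delta),\qquad N\ge2/(\kappa\gamma),\qquad|\tau-t_p(x)|\le\delta,\qquad|w-u|\le\epsilon. \tag{6}$$

Our main result follows.

**Theorem 3.2.** *Consider one path and any selector. Assume (H1) at $Q$-almost every $x$, (H2) in $\mathbb P\otimes Q$-measure, (H3) and (H4). Then*

*(a) $\ \sup_u\big|Q\{x:T_n(x)\le u\}-\Phi(u)\big|\to0$ in probability;*

*(b) $\ \Delta_n(x):=\sup_u\big|\mathbb P(T_n(x)\le u)-\Phi(u)\big|\to0$ in $Q$-measure.*

Part (b) is the conclusion of LLO outside a set of curves of vanishing measure. Part (a) involves no averaging over samples.

**Proof of Theorem 3.2.** Fix $u$ and $\epsilon$, and choose $\delta$ with $Q(G(\gamma,\delta))\ge1-\epsilon$. Let $\mathcal E_n$ be the set of pairs (outcome, $x$) at which (6) holds for the selected quantities and $N_n\le\hat R\le\rho_n^{-2b}$. By the hypotheses and Lemma 3.1,
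$$\limsup_n(\mathbb P\otimes Q)(\mathcal E_n^c)\le\epsilon .$$
Moreover $\hat R\to\infty$ in probability, by (H2) and (H4).

For a nonrandom set $A$ with $Q(A)>0$, the conditional law $Q_A=Q(\cdot\mid A)$ satisfies
$$\eta_{Q_A}\le\eta/Q(A)^2. \tag{7}$$
Put $R_j=\exp\exp(2^j)$ and $r_j=R_j^{-1/(2b)}$. Since $\log\log(1/(2r_j))=2^j+O(1)$, (H3) gives $2^j\eta(2r_j)\to0$. We can therefore choose $j_0$ such that $r_{j_0}\le\delta$, $R_{j_0}\ge2$ and
$$\sum_{j\ge j_0}C\exp\{2^{j+1}-2\epsilon^5/\eta(2r_j)\}\le\epsilon .$$

Suppose that $Q(A)\ge\epsilon$. Apply Proposition 3.1 to $Q_A$ with $(r,R)=(r_j,R_{j+1})$, for every $j\ge j_0$. By (7), the exceptional events have total probability at most $\epsilon$. If $R_j\le\hat R<R_{j+1}$, then $N_n\le R_{j+1}$ and $\rho_n\le r_j$ on $\mathcal E_n$. Since (5) is simultaneous in $\theta$, $\tau$ and $w$, it applies to the selected values. Using (2) and multiplying by $Q(A)$, we get
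$$\mathbb E\big|Q\{x\in A:T_n(x)\le u\}-\Phi(u)Q(A)\big|\le7\epsilon+2(\mathbb P\otimes Q)(\mathcal E_n^c)+\mathbb P(\hat R<R_{j_0}).$$
This is trivially true when $Q(A)<\epsilon$. As $\epsilon$ is arbitrary,
$$\sup_A\ \mathbb E\big|Q\{x\in A:T_n(x)\le u\}-\Phi(u)Q(A)\big|\to0. \tag{8}$$

Taking $A=\mathcal F$ gives (a) at the point $u$. Taking $A=\{x:\mathbb P(T_n(x)\le u)>\Phi(u)\}$ and then its complement gives
$$\int|\mathbb P(T_n(x)\le u)-\Phi(u)|\,dQ(x)\to0 .$$
Uniformity in $u$ follows from monotonicity and the continuity of $\Phi$. ∎

**Proof of Proposition 3.1.** We need one more lemma.

**Lemma 3.3.** *Let $Y_1,\dots,Y_n$ be independent. For each $x$, let $\xi_x\in[0,1]$ be a function of $(Y_i)_{i\in I_x}$. If $Q\{x:i\in I_x\}\le\beta$ for every $i$, then, for either sign,*
$$\mathbb P\Big(\pm\int(\xi_x-\mathbb E\xi_x)\,dQ(x)>\epsilon\Big)\le e^{-2\epsilon^2/\beta}.$$

Fix the design. At each $x$, discard the indices with $d(x,X_i)>r$. The remaining weights still form a path, and nothing changes on $E$.

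*Cutting the path.* Let $\chi(s)=\log\min\{\max(s,1),2R\}$. The function
$$\theta\mapsto\int\chi(S(x,\theta))\,dQ(x)$$
is nondecreasing, with values in $[0,\log 2R]$. Cut its range into intervals of length $\epsilon\log(1+\gamma)$. Their preimages split $\Theta$ into $O(\log R)$ pieces, with a constant depending only on $\epsilon$ and $\gamma$.

Fix one piece, and let $a^-(x)$ and $a^+(x)$ be the infimum and supremum of the weights over it. By monotone convergence,
$$\int\{\chi(S^+)-\chi(S^-)\}\,dQ\le\epsilon\log(1+\gamma).$$
Hence $\chi(S^+)-\chi(S^-)\le\log(1+\gamma)$ outside a set of $Q$-measure at most $\epsilon$. If this inequality holds at $x$, and $x\in E$ for some $\theta$ in the piece, then $2/\gamma\le S(x,\theta)\le R$. The truncation in $\chi$ is then inactive at $S^\pm$, and (3) holds.

Let $\Gamma$ be the set of $x\in G(\gamma,\delta)$ that satisfy (3) and $Q(B(x,2r))\le\eta(2r)/\epsilon$. The last condition fails on a set of measure at most $\epsilon$, by Markov's inequality. Thus
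$$Q(E\setminus\Gamma)\le2\epsilon \tag{9}$$
for every $\theta$ in the piece and all $\tau$, $w$. The set $\Gamma$ does not depend on the responses.

*Concentration on one piece.* For $x\in\Gamma$, apply Lemma 3.2 on $[t_p(x)-\delta,t_p(x)+\delta]$. Let $Z_x$ be the resulting variable and $\Omega_x$ the event in (4). Put
$$\xi_x^+=\mathbb 1_{\{Z_x\le u+2\epsilon\}\cup\Omega_x},\qquad \xi_x^-=\mathbb 1_{\{Z_x\le u-2\epsilon\}\setminus\Omega_x},$$
and set both to zero off $\Gamma$. On $\Gamma$ we have $\mathbb E\xi_x^+\le\Phi(u)+3\epsilon$ and $\mathbb E\xi_x^-\ge\Phi(u)-3\epsilon$. On $E\cap\Gamma$, for every $\theta$ in the piece,
$$\xi_x^-\le\mathbb 1_{\{U(x,\theta,\tau(x))\le w(x)\}}\le\xi_x^+. \tag{10}$$

The variables $\xi_x^\pm$ involve $Y_i$ only if $x\in\Gamma\cap B(X_i,r)$. If this set contains a point $x_0$, it lies in $B(x_0,2r)$, so its measure is at most $\eta(2r)/\epsilon$. By Lemma 3.3, outside an event of probability at most $2\exp\{-2\epsilon^3/\eta(2r)\}$,
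$$\int\xi_x^+dQ\le\Phi(u)+4\epsilon,\qquad\int\xi_x^-dQ\ge\Phi(u)Q(\Gamma)-4\epsilon .$$
Combining these bounds with (9) and (10) gives (5) on the piece. A union bound over the pieces completes the proof. ∎

### 3.3 Selected semi-metrics and almost every curve

Now let the selector choose among $M_n$ paths, which may use different semi-metrics, kernels or local rules. The radius $\rho_n$ is still measured with $d$, which the estimator need not know. We replace (H3) and (H4) by:

**(H5)** There is a deterministic sequence $r_n\to0$ such that $(\mathbb P\otimes Q)(\rho_n\le r_n)\to1$ and
$$\omega_n^2:=\eta(2r_n)\log(M_n\log n)\to0 .$$

For example, a rule with a separate number of neighbours in each of $m$ regions, determined by the design, has $M_n\le n^m$.

**Theorem 3.3.** *Assume (H1) at $Q$-almost every $x$, (H2) in $\mathbb P\otimes Q$-measure, and (H5). Then (a) and (b) hold for every selector.*

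*Suppose in addition that $\sum_n\omega_n/n<\infty$ and that, for $Q$-almost every $x$, (H2) holds in probability and $\mathbb P(\rho_n(x)\le r_n)\to1$. Then*

*(c) for $Q$-almost every $x$, $T_n(x)\to\mathcal N(0,1)$ in distribution along a set of sample sizes of density one, which may depend on $x$.*

*All these statements hold for $T_n^*$ when (H1′) and (H2′) replace (H1) and (H2).*

**Proof of Theorem 3.3.** The argument is the same for $T_n$ and $T_n^*$. Fix $u$, $\epsilon$ and $\delta$. Define $\mathcal E_n$ by (6) and $\rho_n\le r_n$. For large $n$, apply Proposition 3.1 to $Q_A$ and to each path, with $r=r_n$ and $R=n$. By (2) and (7),
$$\mathbb E\big|Q_A\{T_n\le u\}-\Phi(u)\big|\le6\epsilon+2(\mathbb P\otimes Q_A)(\mathcal E_n^c)+\pi_n(A), \tag{11}$$
where
$$\pi_n(A)=CM_n\log n\,\exp\{-2\epsilon^3Q(A)^2/\eta(2r_n)\}.$$
By (H5), $\pi_n(A)\to0$ uniformly over sets with $Q(A)\ge\epsilon$. Choosing $\delta$ as before, we obtain (8), and hence (a) and (b).

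For (c), let $e_n(x)$ be the $\mathbb P$-probability of the $x$-section of $\mathcal E_n^c$. By Lemma 3.1, $e_n(x)\to0$ for almost every $x\in G(\gamma,\delta)$. Put
$$A_n^\pm=\big\{x:\ e_n(x)\le\epsilon,\ \ \pm\big(\mathbb P(T_n(x)\le u)-\Phi(u)\big)>9\epsilon\big\}.$$
If $Q(A_n^\pm)>0$, then (11) forces $\pi_n(A_n^\pm)\ge\epsilon$. Consequently $Q(A_n^\pm)=O(\omega_n)$.

It follows that $\sum_n n^{-1}\mathbb 1_{A_n^\pm}(x)<\infty$ for almost every $x$. By Kronecker's lemma, the set $\{n:x\in A_n^\pm\}$ then has density zero. Let $u$, $\epsilon$ and $\delta$ range over the rationals. For almost every $x$ and every $\epsilon'>0$, the set $\{n:\Delta_n(x)>\epsilon'\}$ has density zero. A diagonal argument gives (c). ∎

The next consequence concerns intervals of the type of Woodruff (1952), which need no density estimate.

**Corollary 3.1.** *Assume the hypotheses of Theorem 3.2, or those of the first statement of Theorem 3.3. For $z>0$, let $\hat t_\pm(x)$ be the quantiles of order $p\pm z\sigma v_n(x)$ of the selected $\hat F$. Then*
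$$Q\{x:\hat t_-(x)\le t_p(x)<\hat t_+(x)\}\to2\Phi(z)-1\quad\text{in probability.}$$

**Proof.** The proofs of (a) use only that $\tau_n\to t_p(x)$ and $w_n\to u$ in measure. Take $\tau=t_p(x)$ and $w=u+(\bar F(t_p(x))-p)/(\sigma v_n)$. Then $w\to u$ by (H1) and (H2), so
$$Q\{x:\hat F(t_p(x))\ge p-u\sigma v_n\}\to\Phi(u).$$
Subtract the case $u=-z$ from the case $u=z$. ∎

**Remark 3.2 (Brownian regressors).** Let the $X_i$ be iid with law $Q$, the Wiener measure on $L^2[0,1]$. For small $h$, we have $\phi_x(h)\le e^{-c_1/h^2}$ uniformly in $x$. For almost every $x$ and all small $h$, we also have $\phi_x(h)\ge e^{-c_2/h^2}$ (see Dereich and Lifshits, 2005).

The first bound shows that no bandwidth satisfies (1) when $b\le1$. Indeed, $n\phi_x(h)\ge1$ forces $h^2\ge c_1/\log n$, and then $nh^{2b}\phi_x(h)\ge c_1n\phi_x(h)/\log n$.

On the nearest neighbour path with $k\le\sqrt n$, we may take $r_n=(4c_2/\log n)^{1/2}$. Then $\eta(2r_n)\le n^{-c}$ for some $c>0$. Let $\underline k_n\to\infty$.

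- Under (H1) almost everywhere, (a)–(c) hold for any selector with $\underline k_n\le\hat k\le\bar k_n$, where $\bar k_n=o((\log n)^b)$.
- Under (H1′) almost everywhere, (a)–(c) hold for $T_n^*$ and any selector with $\underline k_n\le\hat k\le\sqrt n$. This includes cross-validation over that range.

We do not claim that cross-validation undersmooths, so the second statement keeps the centring $\bar t$.

### 3.4 Sharpness of the condition on $\eta$

**Theorem 3.4.** *Let $\mathcal F$ be an infinite-dimensional separable Banach space, and let $b>0$. Let $\varphi$ be a positive nondecreasing function with*
$$\limsup_{h\to0}\varphi(h)\log\log(1/h)>0 .$$
*There is an atomless law $Q$, with $\eta_Q(h)\le\varphi(h)$ for all small $h$, that has the following property. Let the $X_i$ be iid with law $Q$, and let the $Y_i$ be iid standard normal and independent of the design. On the nearest neighbour path with the uniform kernel, there is a selector for which (H1), (H2) and (H4) hold as in Theorem 3.2, while both (a) and (b) fail.*

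Thus, in such a space, a nondecreasing bound $\eta\le\varphi$ guarantees the conclusions of Theorem 3.2 if and only if $\varphi(h)\log\log(1/h)\to0$.

**Proof of Theorem 3.4.** The geometry is supplied by the following lemma.

**Lemma 3.4.** *There are integers $D\ge1$ and $m_l\ge2$, numbers $g_l>0$, and a family of points of $\mathcal F$ labelled by the sequences $(j_l)_{l\ge1}$ with $1\le j_l\le m_l$, with the properties below. Write*
$$\Lambda_l=\log\log(1/g_l),\qquad q_l=m_1\cdots m_{l-1},\qquad\bar k_l=\lfloor g_l^{-b}\rfloor,\qquad n_l=2q_l\bar k_l .$$

*(i) For all $l$, $g_{l+1}<g_l/3$ and $m_l\ge l\,n_l^2$. For $l\ge2$, $1/\varphi(g_l)\le q_l\le2D\Lambda_l$.*

*(ii) If the labels of two points first differ at level $l$, their distance lies in $(g_l,3g_l)$.*

*(iii) Suppose that $x$, $z$ and $z'$ share their first $l-1$ labels, that $j_l(z)<j_l(z')$, and that both differ from $j_l(x)$. Then $d(x,z)<d(x,z')$.*

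Let $Q$ make the labels independent and uniform. It is atomless by (ii). If $g_l\le h\le g_{l-1}$, two points within distance $h$ share their first $l-1$ labels. Hence $\eta(h)\le1/q_l\le\varphi(h)$. Hypothesis (H1) holds trivially.

*The selector.* The first $l-1$ labels divide the support into $q_l$ cells of equal mass. For large $l$, put
$$L=\lfloor(\log_2\bar k_l)^{1/2}\rfloor,\qquad k_0=0,\qquad k_j=2^{jL}\quad(1\le j\le L).$$
Then $k_L\le\bar k_l$ and $L\ge e^{\Lambda_l/3}$. For $n_l\le n<n_{l+1}$, let $\hat k$ maximize $Q\{x:T(x,k)\le0\}$ over $k\in\{k_1,\dots,k_L\}$.

With probability at least $1-q_le^{-\bar k_l/4}$, which tends to one, every cell contains at least $\bar k_l$ sample points. In that case $\rho_n\le3g_l$ on the support, and $\hat k\rho_n^{2b}\le9^bg_l^b\to0$. Also $\hat k\ge2^L\to\infty$. So (H2) and (H4) hold.

*Reduction to random walks.* Take $n=n_l$. With probability at least $1-1/l$, the sample points have distinct $l$th labels. Fix a design having this property and at least $\bar k_l$ points in each cell.

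In each cell, a proportion at least $1-n_l/m_l$ of the points $x$ have an $l$th label that does not occur in the sample. For such an $x$ and $k\le\bar k_l$, (ii) and (iii) show that the $k$ nearest neighbours are the $k$ sample points of the cell with the smallest $l$th labels. They do not depend on $x$.

For a cell $\mathcal C$, let $\Sigma_{\mathcal C}(k)$ be the sum of $\mathbb 1_{\{Y_i\le t_p\}}-p$ over these $k$ points. The $\Sigma_{\mathcal C}$ are independent centred random walks. For the points $x\in\mathcal C$ just described,
$$T(x,k)\le0\iff\Sigma_{\mathcal C}(k)\ge0 .$$

*A favourable scale.* Call $(\mathcal C,j)$ favourable if
$$\Sigma_{\mathcal C}(k_j)-\Sigma_{\mathcal C}(k_{j-1})\ge\sqrt{k_j}/L .$$
These events are independent. By the central limit theorem, their probabilities tend to $1/2$ uniformly. By Chebyshev's inequality, $|\Sigma_{\mathcal C}(k_{j-1})|\le\sqrt{k_j}/L$ for all $(\mathcal C,j)$, except with probability at most $q_lL^32^{-L}\to0$. Outside this event, a favourable pair has $\Sigma_{\mathcal C}(k_j)\ge0$.

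Put $\alpha=1/(20D)$. Let $\Omega_j$ be the event that, at scale $j$, the first $\lceil\alpha q_l\rceil$ cells are all favourable, and so is a proportion at least $1/2-\alpha/4$ of the others. For large $l$, the law of large numbers and (i) give
$$\mathbb P(\Omega_j)\ge\tfrac12e^{-\alpha q_l-1}\ge\tfrac12e^{-1-\Lambda_l/10}.$$
The $\Omega_j$ are independent and $L\ge e^{\Lambda_l/3}$, so at least one of them occurs with probability tending to one. On $\Omega_j$, the proportion of favourable cells is at least $1/2+\alpha/4$. Hence, along $n=n_l$,
$$\mathbb P\big(Q\{x:T_n(x)\le0\}\ge1/2+\alpha/5\big)\to1 .$$
This contradicts (a) and, on taking expectations, (b). ∎

## 4 Auxiliary results and proofs

**Proof of Lemma 3.1.** By passing to almost everywhere convergent subsequences, it suffices to treat a fixed $x$ and deterministic weights. In both cases $v\to0$ and $\rho\to0$.

Under (H1) and (H2), we have $\tau\to t_p(x)$ and $\rho^b=o(N^{-1/2})=o(v)$. Therefore
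$$\bar F(\tau)=F^x(\tau)+O(\rho^b)=p+u\sigma v+o(v),$$
which says that $w\to u$.

Under (H1′) and (H2′), we have $\bar F(t_p(x))\to p$. Eventually $\bar F'\ge f(x)/2$ on a fixed neighbourhood of $t_p(x)$. Hence $\bar t\to t_p(x)$ and, eventually, $\bar F(\bar t)=p$. The mean value theorem gives $\bar F(\bar t+u\sigma v/f(x))=p+u\sigma v+o(v)$. ∎

**Proof of Lemma 3.2.** Constants depend only on $p$ and $\kappa$. Write $F_i=F^{X_i}$, $e_i(t)=F_i(t)-\mathbb 1_{\{Y_i\le t\}}$ and $V(a)=\sum a_i^2$, so that
$$U_a(t)=\frac{\sum_ia_ie_i(t)}{\sigma\sqrt{V(a)}} .$$
Put $V^-=V(a^-)$. Then $V^-\ge\kappa S^-\ge\kappa/\gamma$ and $\operatorname{Var}Z=1+O(\gamma)$. The Berry–Esseen inequality gives $\sup_u|\mathbb P(Z\le u)-\Phi(u)|=O(\sqrt\gamma)$.

For real numbers $c_i$ and $-\infty\le s<s'\le\infty$,
$$\mathbb E\sup_{s\le t\le s'}\Big|\sum_ic_i\{e_i(t)-e_i(s)\}\Big|^2\le16\sum_ic_i^2\{F_i(s')-F_i(s)\}. \tag{12}$$
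Indeed, symmetrization with independent signs costs a factor $4$. Given the $Y_i$, the symmetrized sums are partial sums of independent centred variables, taken in increasing order of the $Y_i$. Doob's inequality costs another factor $4$.

For $a\in\mathcal K$ with $a^-\le a\le a^+$, write
$$\sum_ia_ie_i(t)-\sum_ia_i^-e_i(t_0)=\sum_ia_i^-\{e_i(t)-e_i(t_0)\}+\int_0^1\sum_{i:\ a_i^-\le y<a_i}e_i(t)\,dy. \tag{13}$$
By (12), the supremum over $[t_0,t_1]$ of the first term on the right, in absolute value, has expectation at most $4\sqrt{2\gamma V^-}$.

For the second term, fix $y$. The weights are nonincreasing, so $\{i:a_i^-\le y<a_i\}$ is an initial segment of $J_y=\{i:a_i^-\le y<a_i^+\}$. The supremum norms of the partial sums of the $e_i$ along $J_y$ form a submartingale. By Doob's inequality and (12), their maximum has expectation at most $8|J_y|^{1/2}$. Moreover
$$\int_0^1|J_y|\,dy=S^+-S^-\le\gamma V^-/\kappa .$$
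By Jensen's inequality, the supremum over $a$ and $t$ of the second term, in absolute value, has expectation at most $8\sqrt{\gamma V^-/\kappa}$.

Finally,
$$V^-\le V(a)\le V^-+2(S^+-S^-)\le(1+2\gamma/\kappa)V^- .$$
Dividing (13) by $\sigma\sqrt{V(a)}$ gives $\mathbb E\sup_{a,t}|U_a(t)-Z|=O(\sqrt\gamma)$. Markov's inequality yields (4) when $\gamma$ is small enough. ∎

**Proof of Lemma 3.3.** Let $\nu=Q/\beta$, and let $\zeta_x$ be uniformly bounded and depend only on $(Y_i)_{i\in I_x}$. We first prove Finner's inequality in the form
$$\log\mathbb E\exp\int\zeta_x\,d\nu\le\int\log\mathbb Ee^{\zeta_x}\,d\nu. \tag{14}$$

Let $\mathbb E_n$ denote integration over $Y_n$ alone, and put $\zeta'_x=\log\mathbb E_ne^{\zeta_x}$. The difference $\zeta_x-\zeta'_x$ vanishes outside $A=\{x:n\in I_x\}$, and $\nu(A)\le1$. By Jensen's inequality,
$$\exp\int(\zeta_x-\zeta'_x)\,d\nu\le\int_Ae^{\zeta_x-\zeta'_x}\,d\nu+1-\nu(A).$$
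The right side has $\mathbb E_n$-expectation $1$. Hence $\mathbb E_n\exp\int\zeta_x\,d\nu\le\exp\int\zeta'_x\,d\nu$. Integrating out $Y_{n-1},\dots,Y_1$ in the same way proves (14).

Now take $\zeta_x=\pm4\epsilon(\xi_x-\mathbb E\xi_x)$. Hoeffding's lemma gives $\log\mathbb Ee^{\zeta_x}\le2\epsilon^2$. By (14) and Markov's inequality, the required probability is at most $\exp(-4\epsilon^2/\beta+2\epsilon^2/\beta)$. ∎

**Proof of Lemma 3.4.** There is an integer $D\ge1$ such that $\varphi(g)\ge1/(D\log\log(1/g))$ for arbitrarily small $g$. We choose every $g_l$ among these values, starting from a small $g_1$ and $q_1=1$.

Given $g_l$ and $q_l$, the number $n_l$ is determined. If $g_{l+1}$ is small enough, there is an integer $m_l$ with
$$D\Lambda_{l+1}\le q_lm_l\le2D\Lambda_{l+1},\qquad m_l\ge l\,n_l^2,\qquad g_{l+1}\le g_l/(1000\,m_l).$$
The last requirement can be met because $m_l\le2D\log\log(1/g_{l+1})$. This proves (i).

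By Dvoretzky's (1961) theorem, $\mathcal F$ contains, for every $m$ and every $\epsilon>0$, a subspace that is $(1+\epsilon)$-isomorphic to Euclidean $m$-space. Put $c_j=1+j/m_l$. Taking the images of orthogonal vectors of lengths $c_j$, we obtain $y_{l,1},\dots,y_{l,m_l}\in\mathcal F$, of norm at most $3$, with
$$\Big|\,\|y_{l,j}-y_{l,j'}\|-(c_j^2+c_{j'}^2)^{1/2}\Big|\le\frac1{200\,m_l}\qquad(j\ne j').$$

The point with labels $(j_l)$ is $\sum_lg_l\,y_{l,j_l}$. Suppose that the labels of $x$ and $z$ first differ at level $l$, where they equal $j$ and $j'$. The later levels contribute at most $3\sum_{l'>l}g_{l'}\le g_l/(200m_l)$ to the distance. Therefore
$$\Big|\frac{d(x,z)}{g_l}-(c_j^2+c_{j'}^2)^{1/2}\Big|\le\frac1{100\,m_l}.$$
Since $\sqrt2\le(c_j^2+c_{j'}^2)^{1/2}\le2\sqrt2$, this gives (ii). For fixed $j$, the square root increases by at least $1/(\sqrt5\,m_l)$ when $j'$ increases by one. That exceeds twice the error above, which gives (iii). ∎
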